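# Informative Local Maxima of Order-Three Spiked Tensors Disappear Below the Third Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the asymmetric rank-one spiked tensor model of order three, with a delocalized spike and i.i.d. symmetric noise having a moment of some order above two. Universality results for this model assume four moments and follow an informative stationary point. We determine how far the moment assumption can be lowered when that point is required to be a local maximum.

Call a point informative if its three alignments with the spike are at least a fixed $\varepsilon>0$, and let the signal-to-noise ratio $\beta$ be a constant, large in terms of $\varepsilon$. With high probability there is at most one informative local maximum, up to signs. If the noise has finite Fisher information and $t^3\mathbb P(|W|>t)\to\infty$, then with high probability there is none. If $t^3\mathbb P(|W|>t)\to\kappa<\infty$ and the spike entries have a limiting distribution, one exists with probability tending to $e^{-\kappa\mathcal I(\beta)}$, for an explicit $\mathcal I(\beta)>0$. Its singular value and alignments then have the Gaussian limits. The lower bound rests on a deterministic rigidity inequality that needs no control of the spectral norm of the noise tensor.

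## 1 Introduction

The high-dimensional behavior of the best rank-one approximation of a spiked Gaussian tensor was described by Goulart et al. [10] and Seddik et al. [18]. Xiang and Zhang [22] study the same formulas for noise with a finite fourth moment. They work along an informative branch of stationary points, whose existence they assume in general and verify for order three when $\beta\ge CN^{1/4}$. Their open problems include weaker moment assumptions and the existence and uniqueness of the branch.

Any weakening of the assumptions must stop when the landscape no longer contains a point for the formulas to describe. This paper finds where that happens for local maxima.

Let $N=n_1+n_2+n_3$, let $x^a\in\mathbb S^{n_a-1}$ be deterministic, and consider
$$
T=\beta\,x^1\otimes x^2\otimes x^3+\frac1{\sqrt N}W. \tag{1.1}
$$
The Gaussian maximum-likelihood problem is to maximize $T(p)=T(p^1,p^2,p^3)$ over $\mathbb S=\prod_a\mathbb S^{n_a-1}$. Its stationary points satisfy
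$$
\nabla T(p)=\lambda p,\qquad \lambda=T(p). \tag{1.2}
$$
Fix $\varepsilon\in(0,1)$. We call $p\in\mathbb S$ *informative* if $|\langle x^a,p^a\rangle|\ge\varepsilon$ for $a=1,2,3$. Let $\mathcal E_N$ be the event that $T$ has an informative local maximum on $\mathbb S$.

### 1.1 Main Contributions

We assume throughout that the spike is delocalized, that the noise is symmetric with $2+\eta$ moments, and that $\beta\ge\beta_0(\varepsilon)$ is fixed. With high probability there is then at most one informative local maximum, up to signs (Theorem 3.3). If $t^3\mathbb P(|W|>t)\to\kappa$, we prove
$$
\lim_{N\to\infty}\mathbb P(\mathcal E_N)=
\begin{cases}
1,&\kappa=0,\\
e^{-\kappa\mathcal I(\beta)}\in(0,1),&0<\kappa<\infty,\\
0,&\kappa=\infty.
\end{cases} \tag{1.3}
$$
The middle line assumes that the spike entries have a limiting distribution (Theorem 4.2). The last line assumes finite Fisher information (Theorem 4.1). For such noise, the fourth moment can therefore be weakened to $\mathbb P(|W|>t)=o(t^{-3})$ and no further.

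The exponent has a simple origin. Coordinates of a delocalized vector have size $N^{-1/2}$, so an entry $W_e$ enters the Hessian with weight $W_e/N$, and there are about $N^3$ entries.

This count shows only that a local maximum cannot look typical. It does not exclude one that nearly vanishes on the coordinates of every large entry. Such points are hard to rule out, because the spectral norm of the noise exceeds $\beta$ by a factor of at least $\sqrt N$. The main technical contribution is an inequality that controls all informative local maxima in this regime (Proposition 3.2).

### 1.2 Related work

The closest work is [22]. The Gaussian landscape of the symmetric model was studied by Ben Arous et al. [5].

For heavy-tailed noise, Auddy and Yuan [2] showed that large entries can make the global maximizer inconsistent. They also analyzed power iteration under more than four moments when $\beta\gtrsim N^{1/4}$. Sawhney and Sellke [17] proved that $2p$ moments are the sharp condition for universality of the spherical $p$-spin ground state; see also Kim [11]. These obstructions concern the global optimum, and they leave open whether an informative local one survives.

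Annealed counts of critical points for non-Gaussian disorder are studied in [8, 12], and spectra of heavy-tailed contractions in [7]. At larger signal strength, other estimators recover the spike under finite variance [9]. Our lower bound concerns only the landscape of $T$.

For matrices, $t^4\mathbb P(|W|>t)\to0$ is the sharp condition for edge universality [14], and heavier tails produce Poisson outliers [3]. In our model, a Poisson process of large entries decides whether the local maximum exists at all.

Several ideas are borrowed. A cubic polynomial has an affine Hessian, which strongly restricts its local optima; see Ahmadi and Zhang [1]. Bounding a change of gradient by its inner product with the displacement is the cocoercivity argument of Baillon and Haddad [4]. Proposition 3.2 adapts these ideas to the spherical problem, where the Hessian has a direction of the wrong sign. Shifting a product measure of finite Fisher information goes back to Shepp [19]. Appendix C.1 is a leave-one-out version of the cavity method [15].

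### 1.3 Organization

Section 2 collects notation and tools. Section 3 states the rigidity inequality and deduces uniqueness. Section 4 states the threshold results, and Section 5 outlines their proofs. Section 6 concludes. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation and Notions

The modes are indexed by disjoint sets $I_1,I_2,I_3$. A vector $p\in\mathbb R^N$ has coordinates $p_i$ and blocks $p^a$, and a block is also viewed as a vector of $\mathbb R^N$. As mode indices, $a,b,c$ are distinct.

For an entry $e=(i,j,k)$ we write $p_e=(p_i,p_j,p_k)$. A *slice* is the set of entries with one index fixed, and a *fiber* is the set with two indices fixed. We write $\mathbf e_i$ for a basis vector, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the spectral norm of a matrix or tensor. We set $x=(x^1,x^2,x^3)$ and $X=x^1\otimes x^2\otimes x^3$. "With high probability" (w.h.p.) means with probability tending to one.

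### 2.2 Tensor contraction operator

A tensor $A$ defines the cubic form $A(p)=\sum_eA_ep_ip_jp_k$. Its Hessian $\Phi_A(p)$ is the block-wise contraction of [18]. The expression $y^\top\Phi_A(p)z$ is trilinear and symmetric in $y,p,z$. Moreover,
$$
\nabla A(p)=\tfrac12\Phi_A(p)p,\qquad
\nabla A(p)-\nabla A(p')=\Phi_A\Big(\frac{p+p'}2\Big)(p-p'),\qquad
\|\Phi_A(p)\|\le2\|A\||p|. \tag{2.1}
$$

**Lemma 2.1 (Newton step).** Let $H=I-\Phi_A(p)$ and $F=\nabla A(p)+f-p$. Suppose $\|H^{-1}\|\le L$ and $8L^2\|A\||F|\le1$. Then $\nabla A(p')+f=p'$ has exactly one solution within distance $1/(4L\|A\|)$ of $p$, and it satisfies $|p'-p|\le2L|F|$.

*Proof.* The difference $p'-p$ must be a fixed point of $\Delta\mapsto H^{-1}(F+\nabla A(\Delta))$. By (2.1), this map is $\frac12$-Lipschitz on the stated ball. It moves $0$ by at most $L|F|$, which is at most half the radius. ∎

### 2.3 Spectral norm control

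**Lemma 2.2.** All dimensions below are at most $N$, and all constants are absolute.

1. [6, Corollary 1.6] Let $Z$ be an order-three tensor with independent centered entries, bounded by $t$ and of variance at most one. Then $\mathbb E\|Z\|\le C(\sqrt N+t\log^2N)$, and $\mathbb P(\|Z\|\ge\mathbb E\|Z\|+s)\le Ce^{-cs^2/t^2}$.

2. [6, Theorem 1.1] Let $Z$ be a matrix with independent $\mathcal N(0,b_{ij}^2)$ entries, and let $\sigma^2$ be the largest row or column sum of $(b_{ij}^2)$. Then $\mathbb E\|Z\|\le C(\sigma+\log^2N\max b_{ij})$.

3. [13] Let $Z$ be a matrix with independent centered entries, and let $\sigma^2$ be the largest row or column sum of their variances. Then $\mathbb E\|Z\|\le C\big(\sigma+(\sum\mathbb EZ_{ij}^4)^{1/4}\big)$.

4. [20] A convex $b$-Lipschitz function of independent signs exceeds its mean by $s$ with probability at most $Ce^{-cs^2/b^2}$.

## 3 Informative local maxima

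**Assumption 1.** We have $n_a/N\to c_a\in(0,1)$ and $\|x\|_\infty\le K/\sqrt N$ for a constant $K$. The entries of $W$ are i.i.d. with a fixed symmetric law of variance one, and $\mathbb E|W_e|^{2+\eta}<\infty$ for some $\eta\in(0,1)$.

It is convenient to remove the spherical constraint. Put $A=T/\beta$. A *solution* for $A$ is a nonzero $p$ with $\nabla A(p)=p$. Its blocks have a common norm $r$, because $|p^a|^2=A(p)$. The point $p/r$ satisfies (1.2) with $\lambda=\beta/r$.

On the span of the three blocks, $H=I-\Phi_A(p)$ has eigenvalues $-1,2,2$, and $Hp=-p$. On the orthogonal complement, $-\lambda H$ is the Riemannian Hessian of $T$.

We call a solution *stable* if $H\succeq0$ on $p^\perp$, that is, if $H$ has exactly one negative eigenvalue. A local maximum with $\lambda>0$ gives a stable solution. A stable solution with $H$ invertible gives a strict local maximum.

A stable solution satisfies
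$$
\|\Phi_A(p^a)\|\le1,\qquad\|H\|\le3. \tag{3.1}
$$
Indeed, $(p^1,p^2)$ is a singular pair of $A(\cdot,\cdot,p^3)$ with singular value one, and stability bounds the other singular values by one. Looking at a single matrix entry in (3.1), we obtain for $e=(i,j,k)$
$$
|A_e||p_i|\le1+|p|\Big(\sum_{i'\ne i}A_{i'jk}^2\Big)^{1/2}. \tag{3.2}
$$

We say that $y$ is a *$\gamma$-test vector* for $A$ if $|y-x|\le\gamma$ and $\|\Phi_{A-X}(y^a)\|\le\gamma$ for every $a$.

**Lemma 3.1.** Suppose Assumption 1 holds, and fix $\theta\in(2/(2+\eta),1)$. Obtain $y$ from $x$ by setting to zero every coordinate of every entry with $|W_e|>N^\theta$. Then w.h.p. $y$ is a $C_0/\beta$-test vector for $A$, where $C_0$ is absolute. This also holds conditionally on $W_e=w$, uniformly in $e$ and $|w|>N^\theta$.

*Proof.* See Appendix A.1.

Let $\mathcal P(A)$ be the set of stable solutions with $|p|\le4/\varepsilon^2$ and $\langle x^a,p^a\rangle\ge\varepsilon^2/4$ for all $a$. The next statement is deterministic.

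**Proposition 3.2 (Rigidity).** There are $\gamma>0$ and $C_1$, depending only on $\varepsilon$, with the following properties. Let $y$ be a $\gamma$-test vector for two tensors $A$ and $A'$.

(i) Every informative local maximum of $A$ on $\mathbb S$ becomes an element of $\mathcal P(A)$ after rescaling and, if necessary, changing the signs of two blocks.

(ii) Let $p\in\mathcal P(A)$ and $p'\in\mathcal P(A')$. Put $E=A'-A$, $\Delta=p-p'$, and
$$
\xi=\Phi_E(p)p',\qquad
\zeta=\sum_a\big(|\langle y^a,\nabla E(p)\rangle|+|\langle y^a,\nabla E(p')\rangle|\big).
$$
Then
$$
|\xi|^2+|\Delta|^4\le C_1\big(|\langle\xi,\Delta\rangle|+\zeta^2\big). \tag{3.3}
$$

(iii) If in addition $\|\Phi_{A'-X}(p')\|\le\gamma$, then $|\Delta|\le C_1(|\xi|+\zeta)$.

*Proof.* See Appendix A.2.

From now on, $\beta_0(\varepsilon)\ge2C_0/\gamma$ denotes a sufficiently large constant depending only on $\varepsilon$.

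**Theorem 3.3 (Uniqueness).** Under Assumption 1, for fixed $\beta\ge\beta_0(\varepsilon)$, w.h.p. $T$ has at most one informative local maximum, up to changing the signs of two blocks.

*Proof.* Apply Lemma 3.1 and Proposition 3.2 with $A'=A$. Then $\xi=0$ and $\zeta=0$, so (3.3) gives $\Delta=0$. ∎

## 4 The third-moment threshold

### 4.1 Nonexistence for heavier tails

The noise has *finite Fisher information* if it has an absolutely continuous density $\phi$ with $\int\phi'^2/\phi<\infty$.

**Theorem 4.1.** Suppose Assumption 1 holds and the noise has finite Fisher information. Fix $\beta\ge\beta_0(\varepsilon)$.

(i) If $t^3\mathbb P(|W_e|>t)\to\infty$, then $\mathbb P(\mathcal E_N)\to0$.

(ii) If $\limsup_{t\to\infty}t^3\mathbb P(|W_e|>t)>0$, then $\liminf_{N\to\infty}\mathbb P(\mathcal E_N)<1$.

*Proof.* See Appendix B.

### 4.2 The critical tail

For large $\beta$, let $(\lambda^\infty,\ell_a,m_a)$ be the solution of
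$$
\ell_a=\lambda^\infty-\frac{c_b}{\ell_b}-\frac{c_c}{\ell_c},\qquad
\ell_am_a=\beta m_bm_c,\qquad
m_a^2=1-\frac{c_a}{\ell_a^2} \tag{4.1}
$$
for which $\lambda^\infty/\beta$, $\ell_a/\beta$ and $m_a$ are close to one. Appendix C.1 shows that it exists and is unique. With $g_a=-c_a/\ell_a$, these are the equations of [18, 22] for the Gaussian singular value $\lambda^\infty$ and alignments $m_a$.

A single large entry is governed by the following map of $\mathbb R^3$ and its Jacobian:
$$
\Psi(z)=\begin{pmatrix}z_1-z_2z_3\\z_2-z_1z_3\\z_3-z_1z_2\end{pmatrix},\qquad
J(z)=\begin{pmatrix}1&-z_3&-z_2\\-z_3&1&-z_1\\-z_2&-z_1&1\end{pmatrix}.
$$
Let $\mathcal C=\{z:J(z)\succeq0\}$ and $\Omega=\Psi(\mathcal C)$. Both are compact neighborhoods of the origin.

Suppose that the empirical law of $(\sqrt Nx_i)_{i\in I_a}$ converges to $\pi_a$. Take independent variables $U_a\sim\pi_a$ and $Z_a\sim\mathcal N(0,1)$, and define
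$$
V_a=U_a+\frac{Z_a}{m_a\ell_a},\qquad
\mathcal I(\beta)=\frac{3c_1c_2c_3}{2\beta^3}\int_{\mathbb R}\mathbb P(wV\notin\Omega)\,\frac{dw}{w^4}. \tag{4.2}
$$
The integral is comparable to $\mathbb E|V|^3$, so $0<\mathcal I(\beta)<\infty$.

**Theorem 4.2.** Suppose Assumption 1 holds, the limits $\pi_a$ exist, and $t^3\mathbb P(|W_e|>t)\to\kappa\in[0,\infty)$. For fixed $\beta\ge\beta_0(\varepsilon)$,
$$
\mathbb P(\mathcal E_N)\longrightarrow e^{-\kappa\mathcal I(\beta)}.
$$
Conditionally on $\mathcal E_N$, the value of the informative local maximum converges in probability to $\lambda^\infty$, and its absolute alignments converge in probability to $m_1,m_2,m_3$.

*Proof.* See Appendix C.

**Corollary 4.3.** Suppose Assumption 1 holds, the noise has finite Fisher information, and $\beta\ge\beta_0(\varepsilon)$ is fixed. Then $\mathbb P(\mathcal E_N)\to1$ if and only if $t^3\mathbb P(|W_e|>t)\to0$.

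*Proof.* Necessity is Theorem 4.1(ii). For sufficiency, apply Theorem 4.2 with $\kappa=0$ along subsequences on which the limits $\pi_a$ exist. ∎

**Remark.** Take unit-variance Student noise with $\nu>2$ degrees of freedom, and a spike as in Theorem 4.2. The limit of $\mathbb P(\mathcal E_N)$ is $0$ for $\nu<3$ and $1$ for $\nu>3$. For $\nu=3$ it is $\exp(-\frac4{3\pi}\mathcal I(\beta))$. In this last case, no fixed signal strength makes the probability tend to one.

## 5 Proof Sketch for Main Theorems

### 5.1 Proof Sketch of Theorem 4.1

By (3.2), an entry of size $LN$ forces a coordinate $p_i$ of every informative local maximum to be $O(1/(L\sqrt N))$. Shift the noise slice through $i$ by $s\,x^2\otimes x^3$. By (3.3), the values of $s$ for which an informative local maximum exists lie in an interval of length $O(1/L)$. A shift by $s$ changes the law of the noise by only $O(s)$ in total variation, so this interval is unlikely to contain $0$.

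### 5.2 Proof Sketch of Theorem 4.2

**Step 1: Small entries.** We solve the model truncated at $N^{0.499}$ and find the joint law of a typical coordinate and a typical diagonal resolvent entry.

**Step 2: Intermediate entries.** We restore the entries up to $N^{0.99}$ by finitely many Newton steps.

**Step 3: Large entries.** Proposition 3.2(iii) places any informative local maximum near the resulting point. Each remaining entry then contributes one equation $\Psi(z)=h$ with the constraint $z\in\mathcal C$.

**Step 4: Poisson limit.** The vectors $h$ converge to a Poisson process, and the local maximum exists when all of them lie in $\Omega$.

## 6 Concluding Remarks

For the order-three model under Assumption 1, with a large fixed signal and finite Fisher information, the condition $\mathbb P(|W|>t)=o(t^{-3})$ is exactly what an informative local maximum requires. At the critical tail, its existence remains random in the limit.

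Several questions are left open. Theorem 4.1 does not exclude informative saddle points, and its proof needs a smooth noise law. We do not treat signal strengths below $\beta_0(\varepsilon)$. For order $d\ge4$, the count in Section 1.1 suggests the exponent $2d/(d-1)$. Our proof does not extend to that case, because the Hessian is no longer linear in $p$.

# APPENDIX

## A Proofs of Section 3

### A.1 Proof of Lemma 3.1

First, $\mathbb E|y-x|^2\le3K^2N^2\,\mathbb P(|W_e|>N^\theta)\to0$.

Take $a=3$; the other modes are identical. The norm of $\Phi_W(y^3)$ is that of the matrix $Z_{ij}=\sum_kW_{ijk}y_k$. Condition on the moduli $|W_e|$, which determine $y$. Then $Z$ is a linear function of independent signs, and $Z_{ij}$ has variance
$$
b_{ij}^2\le\sum_kW_{ijk}^2\mathbf 1\{|W_{ijk}|\le N^\theta\}\,x_k^2 .
$$
As functions of the moduli, these summands are independent and at most $K^2N^{2\theta-1}$. Their means add up to at most one.

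By Bernstein's inequality, w.h.p. $\max b_{ij}\le N^{\theta-1/2}\log N$, and every row and column sum of $(b_{ij}^2)$ is at most $3N$. The expected norm with signs is at most $\sqrt{\pi/2}$ times the expected norm with Gaussians. Lemma 2.2(2) therefore bounds it by $C\sqrt N$.

The norm is convex and $(\max b_{ij})$-Lipschitz in the signs, so Lemma 2.2(4) gives $\|Z\|\le C_0\sqrt N$ w.h.p. Conditioning on $W_e=w$ with $|w|>N^\theta$ removes one summand and sets three more coordinates of $y$ to zero. This affects none of the conclusions. ∎

### A.2 Proof of Proposition 3.2

Implicit constants depend only on $\varepsilon$, and $\gamma$ is taken small.

**Step 1: Normalization.** Let $\hat p$ be an informative local maximum, with $\hat m_a=\langle x^a,\hat p^a\rangle$. Since $\hat p^1$ locally maximizes a linear function on a sphere, $A(\hat p)\ge0$. Pairing $\nabla A(\hat p)=A(\hat p)\hat p$ with $y^1$ gives
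$$
A(\hat p)\,(\hat m_1+O(\gamma))=\hat m_2\hat m_3+O(\gamma).
$$
Hence $\hat m_1\hat m_2\hat m_3>0$ and $\varepsilon^2/2\le A(\hat p)\le2/\varepsilon$. After making all $\hat m_a$ positive, we get $\hat p/A(\hat p)\in\mathcal P(A)$. This proves (i).

**Step 2: The overlaps.** Write $\mu_a=\langle x^a,p^a\rangle$, $\mu_a'=\langle x^a,p'^a\rangle$ and $\delta_a=\mu_a-\mu_a'$. Pairing $p=\nabla A(p)$ with $y^a$ gives
$$
\langle y^a,p\rangle=\langle y^a,x^a\rangle\mu_b\mu_c+\tfrac12p^\top\Phi_{A-X}(y^a)p. \tag{A.1}
$$
Thus $\mu_a=\mu_b\mu_c+O(\gamma)$. Multiplying two of these relations and using $\mu_a\ge\varepsilon^2/4$, we get $\mu_a=1+O(\gamma)$. The same holds for $\mu'_a$.

The vector $p'$ satisfies (A.1) with the extra term $\langle y^a,\nabla E(p')\rangle$. Subtracting gives $\delta_a=\delta_b+\delta_c+O(\gamma|\Delta|+\zeta)$. This linear system is nonsingular, so
$$
|\delta|\le C(\gamma|\Delta|+\zeta). \tag{A.2}
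$$

**Step 3: Two identities.** Let $H=I-\Phi_A(p)$ and $H'=I-\Phi_{A'}(p')$. From $Hp=-p$ and $H'p'=-p'$,
$$
H\Delta=\Phi_A(p)p'-p-p',\qquad H'\Delta=p+p'-\Phi_{A'}(p')p .
$$
Adding these gives
$$
(H+H')\Delta=-\xi. \tag{A.3}
$$
Next, pair each of them with $y$ and use the equations for $p$ and $p'$:
$$
y^\top H\Delta=-\tfrac12\Delta^\top\Phi_A(y)\Delta-\langle y,\nabla E(p')\rangle,\qquad
y^\top H'\Delta=\tfrac12\Delta^\top\Phi_{A'}(y)\Delta-\langle y,\nabla E(p)\rangle .
$$
Each quadratic form is $O(\gamma|\Delta|^2+|\delta|^2)$. Since $|\delta|\le|\Delta|\le C$, (A.2) gives
$$
|y^\top H\Delta|,\ |y^\top H'\Delta|\le\omega:=C(\gamma|\Delta|^2+\zeta). \tag{A.4}
$$

**Step 4: Removing the negative direction.** By Step 2, $\langle y,p\rangle=3+O(\gamma)$ and
$$
y^\top Hy=|y|^2-p^\top\Phi_A(y)y=-3+O(\gamma)\le-2 .
$$
Write $\Delta=\Delta_0+\sigma y$ with $\Delta_0\perp p$, so that $\sigma=\langle\Delta,p\rangle/\langle y,p\rangle$. Then
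$$
\Delta^\top H\Delta=\Delta_0^\top H\Delta_0+2\sigma\,y^\top H\Delta-\sigma^2y^\top Hy
\ \ge\ \Delta_0^\top H\Delta_0+\sigma^2-\omega^2. \tag{A.5}
$$
On the invariant subspace $p^\perp$ we have $0\preceq H\preceq3I$, so $|H\Delta_0|^2\le3\Delta_0^\top H\Delta_0$. Therefore
$$
|H\Delta|^2+\langle\Delta,p\rangle^2\le C\big(\Delta_0^\top H\Delta_0+\sigma^2\big)\le C\big(\Delta^\top H\Delta+\omega^2\big).
$$
The same bound holds for $H'$ and $p'$.

**Step 5: Conclusion.** Add the two bounds, and use (A.3) together with $|\Delta|^2=\langle\Delta,p\rangle-\langle\Delta,p'\rangle$. This gives
$$
|\xi|^2+|\Delta|^4\le C\big(|\langle\xi,\Delta\rangle|+\gamma^2|\Delta|^4+\zeta^2\big),
$$
which is (3.3) when $\gamma$ is small.

Under the hypothesis of (iii), $\Delta^\top H'\Delta\ge(1-\gamma)|\Delta|^2-C|\delta|^2$. By (A.5), $\Delta^\top H\Delta\ge-\omega^2$. Combining these with (A.2)–(A.4) gives $\frac12|\Delta|^2\le|\xi||\Delta|+C\zeta^2$, which proves (iii). ∎

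## B Proof of Theorem 4.1

Constants may depend on $\varepsilon,\beta,K$ and the noise law, but not on $L$ or $N$.

Fix a large $L$, an entry $e=(i,j,k)$ and a value $|w|>LN$. In Steps 1–3 we condition on $W_e=w$. Let $\tilde x^2$ be $x^2$ with coordinate $j$ set to zero. For $s\in[0,1]$, define
$$
W^s=W+s\,\mathbf e_i\otimes\tilde x^2\otimes x^3,\qquad A^s=X+\frac{W^s}{\beta\sqrt N}.
$$
The shift leaves the fiber $(\cdot,j,k)$ unchanged. Let $\mathcal E^s$ be the event that $A^s$ has an informative local maximum.

**Step 1: One coordinate is pinned.** Let $\mathcal G$ be the event that the conclusion of Lemma 3.1 holds and $\sum_{i'\ne i}W_{i'jk}^2\le2N$. It has probability $1-o(1)$, uniformly in $e$ and $w$.

On $\mathcal G$, the vector $y$ is a $\gamma$-test vector for every $A^s$, and $y_i=0$. By (3.2), every $p\in\mathcal P(A^s)$ satisfies
$$
|p_i|\le b:=\frac{C}{L\sqrt N}.
$$

**Step 2: Admissible shifts lie in a short interval.** On $\mathcal G\cap\mathcal E^s\cap\mathcal E^{s'}$, choose $p\in\mathcal P(A^s)$ and $p'\in\mathcal P(A^{s'})$. In Proposition 3.2 we then have
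$$
E=\tau\,\mathbf e_i\otimes\tilde x^2\otimes x^3,\qquad\tau=\frac{s'-s}{\beta\sqrt N}.
$$
The first block of $\xi$ is
$$
\xi^1=\tau\big(\langle\tilde x^2,p\rangle\langle x^3,p'\rangle+\langle\tilde x^2,p'\rangle\langle x^3,p\rangle\big)\mathbf e_i,
$$
so $|\xi|\ge c|\tau|$. Every term in the other two blocks contains $p_i$ or $p_i'$, so these blocks have norm at most $C|\tau|b$.

Since $|\Delta_i|\le2b$, we get $|\langle\xi,\Delta\rangle|\le C|\tau|b$. Since $y_i=0$, we also get $\zeta\le C|\tau|b$. Now (3.3) gives $\tau^2\le C|\tau|b$, that is,
$$
|s-s'|\le C_2/L. \tag{B.1}
$$

**Step 3: Shifts barely change the law.** Let $\mathcal F=\int\phi'^2/\phi$. For every $u\in\mathbb R$,
$$
\int\big(\sqrt{\phi(v-u)}-\sqrt{\phi(v)}\big)^2dv\le\mathcal Fu^2/4 .
$$
Squared Hellinger distance is subadditive over products. Hence the conditional laws of $W^s$ and $W$ differ by at most $s\sqrt{\mathcal F}/2$ in total variation.

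Take $\lfloor\sqrt L\rfloor$ shifts, starting at $0$ and spaced $2C_2/L$ apart. By (B.1), the corresponding events $\mathcal G\cap\mathcal E^s$ are disjoint. Each has conditional probability at least $\mathbb P(\mathcal E_N\mid W_e=w)-CL^{-1/2}-o(1)$. Therefore, for large $N$ and uniformly in $e$ and $|w|>LN$,
$$
\mathbb P(\mathcal E_N\mid W_e=w)\le C_3L^{-1/2}. \tag{B.2}
$$

**Step 4: Removing the conditioning.** Let $\mathcal N$ be the number of entries with $|W_e|>LN$. It is binomial with mean $\nu_N=n_1n_2n_3\,\mathbb P(|W_e|>LN)$.

By (B.2), $\mathbb E[\mathcal N\mathbf 1_{\mathcal E_N^c}]\ge(1-C_3L^{-1/2})\nu_N$. Also $\mathbb E\mathcal N^2\le\nu_N+\nu_N^2$. The Cauchy–Schwarz inequality gives
$$
\mathbb P(\mathcal E_N^c)\ge\big(1-C_3L^{-1/2}\big)^2\frac{\nu_N}{1+\nu_N}.
$$
In case (i), $\nu_N\to\infty$ for each $L$, and we let $L\to\infty$. In case (ii), $\limsup\nu_N>0$ for each $L$, and we fix $L>C_3^2$. ∎

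## C Proof of Theorem 4.2

The tail hypothesis gives $\mathbb E|W_e|^{5/2}<\infty$ and
$$
\mathbb P(|W_e|>t)\le Ct^{-3},\qquad
\mathbb E[W_e^2;|W_e|>t]\le C/t,\qquad
\mathbb E[W_e^4;|W_e|\le t]\le Ct. \tag{C.1}
$$
In bounds written $O(1/\beta)$, the constant is absolute. The matrix $H_\infty=I-\Phi_X(x)$ has the simple eigenvalue $-1$, and its other eigenvalues are $1$ and $2$.

### C.1 Small entries

Let $t_0=N^{0.499}$. Let $W^0$ have i.i.d. entries distributed as $W_e$ conditioned on $|W_e|\le t_0$, and put $A_0=X+W^0/(\beta\sqrt N)$.

By Lemma 2.2(1), $\|A_0-X\|=O(1/\beta)$ outside an event of probability $O(N^{-10})$. Lemma 2.1, applied at $x$, gives a solution $u$ for $A_0$ with
$$
|u-x|=O(1/\beta),\qquad H_0:=I-\Phi_{A_0}(u)=H_\infty+O(1/\beta).
$$
Put $R^0=H_0^{-1}$, $r=|u^a|$ and $\mu_a=\langle x^a,u^a\rangle$. Solutions are set to zero when the norm bound used to construct them fails. This contributes negligibly to all expectations below. For $e=(i,j,k)$, define
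$$
v_e=\sqrt N\Big(\sqrt{R^0_{jj}R^0_{kk}}\,u_i,\ \sqrt{R^0_{ii}R^0_{kk}}\,u_j,\ \sqrt{R^0_{ii}R^0_{jj}}\,u_k\Big).
$$

**Lemma C.1.** We have $\mathbb E\|u\|_4^4\le C/N$. In probability, $\beta/r\to\lambda^\infty$ and $\mu_a/r\to m_a$, and the empirical law of the vectors $v_e$ converges weakly to the law of $V$.

*Proof.* **Step 1: Deleting a slice.** Take $i\in I_1$; the other modes are identical. Let $S(p)=\sum_{j,k}(A_0)_{ijk}p_jp_k$. Let $u^{(i)}$ be the solution near $x$ for $A_0$ with slice $i$ set to zero. It is independent of that slice, and $u^{(i)}_i=0$.

Put $S_i=S(u^{(i)})$. Then $\nabla A_0(u^{(i)})-u^{(i)}=S_i\mathbf e_i$, so (2.1) gives
$$
u-u^{(i)}=S_i\Big(I-\Phi_{A_0}\big(\tfrac{u+u^{(i)}}2\big)\Big)^{-1}\mathbf e_i .
$$
Consequently,
$$
|u-u^{(i)}|\le C|S_i|,\qquad u_i=R^0_{ii}S_i+O(S_i^2). \tag{C.2}
$$

**Step 2: Fourth moments.** Averaging over slice $i$ and using (C.1),
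$$
\mathbb ES_i^4\le CN^{-2}\big(1+t_0\,\mathbb E\|u^{(i)}\|_4^4\big). \tag{C.3}
$$
Using only $\|u^{(i)}\|_4\le C$, we get $\mathbb ES_i^4\le Ct_0/N^2$. By (C.2), both $\mathbb E\|u\|_4^4$ and $\mathbb E\|u^{(i)}\|_4^4$ are then at most $Ct_0/N$.

Since $t_0^2\le N$, a second use of (C.3) gives $\mathbb ES_i^4\le C/N^2$. Hence $\mathbb E\|u\|_4^4$ and $\mathbb E\|u^{(i)}\|_4^4$ are at most $C/N$.

**Step 3: Gaussian fields.** Let $Z_i$ be $\sum_{j,k}W^0_{ijk}u^{(i)}_ju^{(i)}_k$ divided by its conditional standard deviation. The weights tend to zero uniformly, by Step 2. Lyapunov's theorem with exponent $5/2$ shows that $Z_i$ is asymptotically $\mathcal N(0,1)$.

Let $i'\ne i$ lie in $I_1$. Deleting slice $i'$ as well changes $u^{(i)}$ by $O_{\mathbb P}(N^{-1/2})$, as in Step 1. This change is independent of slice $i$, so it changes $Z_i$ by $o_{\mathbb P}(1)$. Thus $Z_i$ and $Z_{i'}$ are asymptotically independent.

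All these estimates are uniform in the indices. By Chebyshev's inequality, the empirical law of $(\sqrt Nx_i,Z_i)_{i\in I_1}$ converges in probability to $\pi_1\otimes\mathcal N(0,1)$.

**Step 4: The diagonal of the resolvent.** Let $R^{(i)}$ be the analogue of $R^0$ after deleting slice $i$, and let $g=\nabla S(u^{(i)})$. By (C.2) and the Schur complement formula,
$$
1/R^0_{ii}=1-g^\top R^{(i)}g+o_{\mathbb P}(1).
$$
The spike contributes $O(N^{-1/2})$ to $g$. The noise part of $g^\top R^{(i)}g$ is a quadratic form in the entries of slice $i$. Its matrix has rank at most $N$ and norm $O(1/N)$, so its conditional variance is $O(t_0/N)$.

The conditional covariance of $g$ is $(r^2+o_{\mathbb P}(1))/(\beta^2N)$ times the identity on $I_2\cup I_3$, plus a rank-two matrix of norm $O(1/N)$. Also, $R^{(i)}$ and $R^0$ differ by a matrix of bounded rank and norm, plus one of norm $o_{\mathbb P}(1)$. Hence
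$$
R^0_{ii}=\Gamma_1+o_{\mathbb P}(1),\qquad
\Gamma_a^{-1}:=1-\frac{r^2}{\beta^2N}\sum_{j\notin I_a}R^0_{jj}.
$$
Together with (C.2), this gives, for $i\in I_a$,
$$
\sqrt N\,u_i=\Gamma_a\big(\mu_b\mu_c\sqrt N\,x_i+r^2Z_i/\beta\big)+o_{\mathbb P}(1). \tag{C.4}
$$

**Step 5: The limiting equations.** Average $R^0_{ii}$, $Nx_iu_i$ and $Nu_i^2$ over $i\in I_a$. Step 2 supplies uniform integrability. Up to errors $o_{\mathbb P}(1)$, we obtain
$$
\Gamma_a^{-1}=1-\frac{r^2}{\beta^2}(c_b\Gamma_b+c_c\Gamma_c),\qquad
\mu_a=\Gamma_a\mu_b\mu_c,\qquad
r^2=\mu_a^2+\frac{c_a\Gamma_a^2r^4}{\beta^2}.
$$
All seven unknowns are $1+O(1/\beta)$. Keep the first six equations and one of the last three. At $\beta=\infty$, their Jacobian at the all-ones solution is invertible. So for large $\beta$ they have a unique nearby solution. The unknowns converge to it in probability, and the limit satisfies all nine equations.

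In the limit, the substitution $\lambda^\infty=\beta/r$, $\ell_a=\lambda^\infty/\Gamma_a$, $m_a=\mu_a/r$ gives (4.1). Moreover, $\mu_a\sqrt{\Gamma_b\Gamma_c}=1$ and $\Gamma_ar^2/(\beta\mu_a)=1/(m_a\ell_a)$. By (C.4) and Step 3, the empirical law of the $v_e$ converges to that of $V$. ∎

### C.2 Intermediate entries

Let $t_l=N^{0.499+l/1000}$ for $0\le l\le491$, and write $t_*=t_{491}=N^{0.99}$.

Construct $W^{l+1}$ from $W^l$ as follows. Independently for each entry, with probability $\pi^{(l)}=\mathbb P(|W_e|>t_l\mid|W_e|\le t_{l+1})$, replace it by a fresh sample conditioned on $t_l<|W_e|\le t_{l+1}$. Then $W^l$ has i.i.d. entries with the law conditioned on $|W_e|\le t_l$.

Put $A_l=X+W^l/(\beta\sqrt N)$, and write $W^*$ and $A_*$ for the last level. By Lemma 2.2(1), w.h.p.
$$
\|A_l\|\le(1+t_l/\sqrt N)\log^3N\quad\text{for all }l. \tag{C.5}
$$

**Lemma C.2.** W.h.p. $A_*$ has a solution $q$, determined by $W^0,\dots,W^*$, such that
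$$
|q-u|\le t_0^{-1/2}\log^2N,\qquad\|q\|_4^4\le N^{-0.997},\qquad\|\Phi_{A_*}(q)-\Phi_{A_0}(u)\|=o(1).
$$

*Proof.* We argue by induction on $l$. The second bound always follows from the first and Lemma C.1.

Suppose $p$ is such a solution for $A_l$. Write $W^{l+1}-W^l=Y-\pi^{(l)}W^l$. By (C.1) and (C.5), the last term contributes a tensor of norm at most $1/N$ to $A_{l+1}$.

Given the earlier levels, $Y$ has independent centered entries with second moments at most $C/t_l$ and fourth moments at most $Ct_{l+1}$. A direct computation and Lemma 2.2(3) give the conditional bounds
$$
\frac{\mathbb E|\nabla Y(p)|^2}{N}\le\frac C{t_l},\qquad
\frac{\mathbb E\|\Phi_Y(p)\|}{\sqrt N}\le C\Big(t_l^{-1/2}+\big(t_{l+1}\|p\|_4^4\big)^{1/4}\Big)=o(1).
$$
So w.h.p. the residual $F=\nabla A_{l+1}(p)-p$ satisfies $|F|\le t_l^{-1/2}\log N$, and $\Phi_{A_{l+1}}(p)=\Phi_{A_l}(p)+o(1)$. By (C.5),
$$
\|A_{l+1}\||F|\le\big(t_l^{-1/2}+N^{0.001}\sqrt{t_l/N}\big)\log^4N=o(1).
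$$
Lemma 2.1 gives a solution for $A_{l+1}$ within $C|F|$ of $p$. This move changes the Hessian by at most $C\|A_{l+1}\||F|=o(1)$. The number of steps is fixed, so the lemma follows. ∎

Put $H_*=I-\Phi_{A_*}(q)$ and $R=H_*^{-1}$. Then $H_*=H_\infty+O(1/\beta)$ and $\|R-R^0\|=o(1)$. Since $x$ is delocalized, $R_{ii}\in[1/2,2]$ for all $i$. Also $q\in\mathcal P(A_*)$ and $\|\Phi_{A_*-X}(q)\|\le\gamma$.

### C.3 Large entries

Obtain $W$ from $W^*$ by one more replacement. Each entry is selected with probability $\mathbb P(|W_e|>t_*)$ and resampled conditionally on $|W_e|>t_*$.

Let $\mathcal K$ be the set of selected entries, let $B$ be the set of their coordinates, and let $D=A-A_*$. The set $\mathcal K$ and the new values are independent of all earlier levels. Put $\varrho=N^{-0.493}$. By (C.5), $\|A_*\|\varrho\log N\to0$.

**Step 1: Typical properties.** W.h.p. the following hold.

(a) The entries in $\mathcal K$ are pairwise disjoint, $|B|\le N^{0.04}$, and $\|D\|\le\sqrt N\log N$.

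(b) $\sum_{e\in\mathcal K}D_e^2|q_e|^4\le\varrho^2$ and $|(q-u)_B|\le N^{-0.7}$.

(c) The off-diagonal part of $R_{BB}$ has norm at most $N^{-0.4}$.

(d) $\|\Phi_{A_*}(Rf)\|\le N^{0.3}|f|$ for all $f$ supported on $B$.

(e) For each $e\in\mathcal K$, we have $|W_e^*|\le N^{0.1}$, and the three fibers of $W^*$ through $e$ have squared norm at most $2N$.

To check these, note that a coordinate lies in $B$ with probability at most $CN^{-0.97}$. Two distinct coordinates both lie in $B$ with probability at most $CN^{-1.94}$. The same bound holds for the probability that a given coordinate lies in two selected entries. With (C.1), this gives (a).

In (b), the two conditional expectations of the squared quantities are at most $CN\|q\|_4^4/t_*\le CN^{-0.987}$ and $CN^{-0.97}|q-u|^2$. In (c), the expected squared Frobenius norm is at most $CN^{-1.94}\|R\|_F^2\le CN^{-0.94}$. Markov's inequality gives both statements.

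For (d), split $A_*=A_0+(A_*-A_0)$. By (C.1), $\|A_*-A_0\|_F^2\le N^{1.51}$ w.h.p. Therefore
$$
\sum_i\|\Phi_{A_*}(R\mathbf e_i)\|^2\le CN\|A_0\|^2+C\|A_*-A_0\|_F^2\le CN^{1.51}.
$$
The sum over $i\in B$ is then at most $N^{0.6}$ w.h.p., and Cauchy–Schwarz gives (d).

For (e), the first bound follows from (C.1). For the second, we use that $\mathbb E|\sum Y_i|^{5/4}\le2\sum\mathbb E|Y_i|^{5/4}$ for independent centered variables [21]. It shows that each fiber fails with probability $O(N^{-1/4})$, and a union bound concludes.

**Step 2: Reduction to three variables per entry.** Let $f$ be supported on $B$, with $|f|\le\varrho\log N$. Lemma 2.1 gives a solution $p=q+\Delta(f)$ of $\nabla A_*(p)+f=p$ with $|\Delta|\le C|f|$. It is the only one within distance $c/\|A_*\|$ of $q$, and
$$
\Delta=Rf+\tfrac12R\,\Phi_{A_*}(\Delta)\Delta .
$$
Apply $\Phi_{A_*}$ to both sides and use (d):
$$
\|\Phi_{A_*}(\Delta)\|\le N^{0.3}|f|+C\|A_*\||\Delta|\,\|\Phi_{A_*}(\Delta)\| .
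$$
The last term can be absorbed, because $\|A_*\||\Delta|\to0$. With $\Gamma=\operatorname{diag}(R_{ii})_{i\in B}$ and (c), we obtain
$$
\|\Phi_{A_*}(\Delta)\|\le N^{-0.19},\qquad|p_B-q_B-\Gamma f|\le N^{-0.68}. \tag{C.6}
$$

For $e=(i,j,k)\in\mathcal K$, define
$$
z_e(p)=D_e\Big(\sqrt{R_{jj}R_{kk}}\,p_i,\ \sqrt{R_{ii}R_{kk}}\,p_j,\ \sqrt{R_{ii}R_{jj}}\,p_k\Big),\qquad h_e=z_e(q).
$$
In these variables, the system $p_B=q_B+\Gamma\nabla D(p)$ reads $\Psi(z_e(p))=h_e$ for all $e\in\mathcal K$.

Now consider $H=I-\Phi_A(p)=H_*-\Phi_{A_*}(\Delta)-\Phi_D(p)$. Since $|x_B|\to0$, its $B^c$ block has a bounded inverse and exactly one negative eigenvalue. By (C.6) and (c), the Schur complement of that block is
$$
\Gamma^{-1}-\Phi_D(p)_{BB}+o(1)=\Gamma^{-1/2}\Big(\bigoplus_{e\in\mathcal K}J(z_e(p))+o(1)\Big)\Gamma^{-1/2}. \tag{C.7}
$$
Thus $H$ has exactly one negative eigenvalue if and only if (C.7) is positive semidefinite.

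**Step 3: Necessity.** Apply Lemma 3.1 with $\eta=1/2$ and $\theta=0.99$. The test vector vanishes on $B$. It is therefore a test vector for $A_*$ as well, and $\zeta=0$ for the pair $A,A_*$.

Suppose $\mathcal E_N$ holds, and take $p\in\mathcal P(A)$. Proposition 3.2(iii) gives
$$
|p-q|\le C_1|\Phi_D(p)q|\le2C_1\Big(\sum_{e\in\mathcal K}D_e^2|p_e|^2|q_e|^2\Big)^{1/2}.
$$
Put $c=1/(4C_1)$, and bound each term according to the size of $|D_e||q_e|$.

- If $|D_e||q_e|\le c$, then $|D_e||p_e||q_e|\le|D_e||q_e|^2+c|p_e-q_e|$.
- Otherwise, (3.2), (a) and (e) give $|D_e||p_e|\le C$. Hence $|D_e||p_e||q_e|\le C|q_e|\le C|D_e||q_e|^2/c$.

By (b), $|p-q|\le C\varrho+\frac12|p-q|$, so $|p-q|\le C\varrho$.

The vector $f=\nabla D(p)=H_*(p-q)-\nabla A_*(p-q)$ therefore has norm at most $C\varrho$. By the uniqueness in Step 2, $p=q+\Delta(f)$. From (C.6), (C.7) and (a), uniformly in $e\in\mathcal K$,
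$$
\Psi(z_e(p))=h_e+o(1),\qquad J(z_e(p))\succeq-o(1)I .
$$
The second relation puts $z_e(p)$ in $(1+o(1))\mathcal C$. Thus, on $\mathcal E_N$ and outside an event of vanishing probability,
$$
\max_{e\in\mathcal K}\operatorname{dist}(h_e,\Omega)=o(1). \tag{C.8}
$$

**Step 4: Sufficiency.** Fix $\nu\in(0,1)$. Suppose that for every $e\in\mathcal K$ we have $h_e=\Psi(z_e^0)$ with $z_e^0\in(1-\nu)\mathcal C$. Then $J(z_e^0)\succeq\nu I$.

On $\mathcal C$ we have $\langle z,\Psi(z)\rangle=\frac12z^\top(I+J(z))z\ge\frac12|z|^2$. Hence $|z_e^0|\le2|h_e|$.

Let $p^0\in\mathbb R^B$ be defined by $z_e(p^0)=z_e^0$, and put $f=\nabla D(p^0)$. Then $p^0=q_B+\Gamma f$, and (b) gives $|f|\le C\varrho$. By (C.6), the point $\tilde p=q+\Delta(f)$ satisfies $|\tilde p_B-p^0|\le N^{-0.68}$.

Consequently $z_e(\tilde p)=z_e^0+o(1)$, and
$$
|\nabla A(\tilde p)-\tilde p|=|\nabla D(\tilde p)-\nabla D(p^0)|\le CN^{-0.68}.
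$$
By (C.7), the matrix $I-\Phi_A(\tilde p)$ has one negative eigenvalue, and its inverse has norm at most $C/\nu$.

Since $\|A\|N^{-0.68}\to0$, Lemma 2.1 produces a solution for $A$ whose Hessian differs from that at $\tilde p$ by $o(1)$. This solution gives a strict local maximum. It lies within $O(1/\beta)$ of $x$, so it is informative.

### C.4 The Poisson limit

By (a), (b), (e) and $\|R-R^0\|=o(1)$, uniformly in $e\in\mathcal K$ and coordinatewise,
$$
h_e=(1+o(1))\frac{W_e}{\beta N}\,v_e+o(1).
$$
Condition on $W^0,\dots,W^*$, and fix $\eta',c>0$.

By (C.1), the expected number of $e\in\mathcal K$ with $|W_e|\le\eta'N$ and $|W_e||v_e|/(\beta N)>c$ is at most
$$
CN^{-3}\sum_e|v_e|^3\mathbf 1\{|v_e|>c\beta/\eta'\}\le C\eta'N\|u\|_4^4,
$$
where $C$ depends on $c$ but not on $\eta'$. By Lemma C.1, this is $\eta'$ times a quantity bounded in probability.

The entries with $|W_e|>\eta'N$ occur independently, each with vanishing probability. We apply the Poisson limit theorem for null arrays [16], together with Lemma C.1. The pairs $(W_e/N,v_e)$ over these entries converge to a Poisson process on $\{|w|>\eta'\}\times\mathbb R^3$ with intensity
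$$
\tfrac32\kappa c_1c_2c_3\,w^{-4}dw\otimes\operatorname{Law}(V).
$$
Now let $\eta'\to0$. Outside any neighborhood of the origin, the points $h_e$ converge to the image of this process, taken over all $w\ne0$, under $(w,v)\mapsto wv/\beta$.

The image intensity is absolutely continuous, because $V$ has a density. It gives $\Omega^c$ the mass $\kappa\mathcal I(\beta)$. The set $\Psi(\partial\mathcal C)$ is Lebesgue-null. So almost surely each limit point lies either outside the compact set $\Omega$, or in one of the open sets $\Psi((1-\nu)\mathcal C^\circ)$. Only finitely many limit points lie outside a given neighborhood of the origin.

By (C.8),
$$
\limsup_{N\to\infty}\mathbb P(\mathcal E_N)\le e^{-\kappa\mathcal I(\beta)}.
$$
Step 4 of Appendix C.3, followed by $\nu\to0$, gives the matching lower bound.

Finally, Step 3 of Appendix C.3 and Lemma C.2 show that w.h.p. every $p\in\mathcal P(A)$ satisfies $|p-u|=o(1)$. Lemma C.1 then gives the limits $\lambda^\infty$ and $m_a$. ∎
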